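\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\hel}{\mathsf h}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
Minimax Optimal Residuals-based Offline Reinforcement Learning\\
with Expansive Dynamics and Arbitrary Noise
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residuals-based offline reinforcement learning (RL) fits a transition function and plans against its empirical residuals. The existing finite sample guarantee gives no explicit rate and needs $\gamma L_f<1$, where $\gamma$ is the discount factor and $L_f$ is the Lipschitz constant of the dynamics. In this paper, we show that a different regression step gives uniform error $\widetilde O(N^{-1/2})$ from $N$ transitions, for every $L_f$ and every unknown noise distribution. For $p$-parameter models in dimension $d$ and $H=1/(1-\gamma)$, a sample of size $\widetilde O(\kappa^2(p+d)H^3(1+H\log L_f)/\eta^2)$ yields an $\eta$-accurate fixed point and an $\eta$-optimal policy for $\eta\le1$. The coefficient $\kappa$ measures coverage through characteristic functions. It is finite for analytic models even when the data fill only a small ball. We prove a lower bound that matches up to logarithmic factors when $p\ge d\ge2$. We also show that a polynomial factor in $N$ can be lost if least squares is used, or if our coverage condition is replaced by the usual one.
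\end{abstract}

\section{INTRODUCTION}
Many controlled systems evolve as $s'=f^\star(s,a)+\epsilon$, where neither the transition function $f^\star$ nor the distribution of the noise $\epsilon$ is known. When experiments are unsafe, both must be learned from logged transitions. Building on residuals-based stochastic programming \cite{kannan}, Zhu and Yu \cite{zhuyu} proposed to estimate $f^\star$ by regression and to use the empirical residuals as noise scenarios in the Bellman equation. They proved that the resulting fixed point $\hat Q_N$ is consistent, and their Theorem~3 bounds the probability that $\|\hat Q_N-Q^\star\|_\infty$ exceeds a tolerance. The other closest work is that of Zhou, Song, and Y\"uksel \cite{zhou}, who obtain parametric rates for learned noise distributions and also treat joint learning of the model and the noise. Limit theorems for known dynamics appear in \cite{chen}, and \cite{wang} converts an $N^{-1/2}$-accurate estimate of $Q^\star$ into fast policy rates under growth and margin conditions.

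Three questions remain. First, the proofs in \cite{zhuyu} and the regularity class of \cite{zhou} use $\gamma L_f<1$. For $\gamma=0.99$, this excludes any system that stretches distances by two percent in one step. Beyond this threshold, the value function is in general only H\"older continuous, with exponent $\alpha=\log(1/\gamma)/\log L_f$ \cite{maran23,harder}. A regression error of $N^{-1/2}$ then gives a value error bound of only $N^{-\alpha/2}$. Second, Theorem~3 of \cite{zhuyu} assumes tail bounds for the uniform regression error and for the fixed point built from the true residuals. It does not say which datasets suffice. Third, it does not identify how the sample size depends on the horizon, the model class, and the data distribution.

In this paper, we answer these questions for parametric models. We keep the Bellman operator of \cite{zhuyu} and change the regression step. The idea is that noise which hides an error in $f^\star$ from the data also hides it from the value function. A Fourier coverage coefficient $\kappa$ makes this true at all state-action pairs, including those outside the support of the data. With $H=1/(1-\gamma)$, we prove that the minimax sample complexity over $p$-parameter classes in dimension $2\le d\le p$ is
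\begin{equation}\label{eq:headline}
\widetilde\Theta\left(\frac{\kappa^2\,p\,H^3\,(1+H\log L_f)}{\eta^2}\right)
\end{equation}
for $L_f\ge1$, $\kappa\ge2$, $\gamma\ge1/2$, and accuracy $\eta$ below an absolute constant. This holds both for estimating $Q^\star$ and for learning a policy. The noise needs no density and no moments. For general Lipschitz transition kernels, by contrast, expansion costs a factor exponential in the horizon \cite{maran24}. Our result is statistical, and we do not claim that the estimator is computationally efficient.

We use several known tools. Tests between convex sets of distributions go back to Le Cam and Birg\'e \cite{lecam,birge}, and Juditsky and Nemirovski \cite{jn} used them to estimate linear functionals over unions of convex sets. The suboptimality of least squares under irregular noise is a theme of \cite{bbs}. The factor $H^3$ comes from the total variance argument of \cite{azar} and the monotone variance-reduced iteration of \cite{sidford}. The new ingredients are the coverage condition and an extrapolation inequality that holds for all noise distributions at once (Lemma~\ref{lem:extra}).

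Section~\ref{sec:pre} fixes the model and recalls the residuals-based operator. Section~\ref{sec:main} constructs the estimator and proves its finite sample guarantee (Theorem~\ref{thm:upper}). Section~\ref{sec:lower} proves the matching lower bound (Theorem~\ref{thm:lower}) and compares with least squares.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Discounted MDPs with Additive Noise}
The state space $\mathcal S\subseteq\R^d$ of our Markov decision process (MDP) is closed and convex, the action space $\mathcal A$ is a compact metric space, and $\gamma\in(0,1)$. Write $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$. The cost $c:\mathcal X\to[0,1]$ is Borel and known. The next state is $f^\star(x)+\epsilon\in\mathcal S$, where $f^\star$ is Borel and $\epsilon\sim P_\epsilon$ is independent of the past.

A function $W$ on $\mathcal S$ is always extended to $\R^d$ as $W\circ\Pi_{\mathcal S}$, where $\Pi_{\mathcal S}$ is the Euclidean projection. This preserves moduli of continuity. Let $PW(x)$ and $\sigma_x(W)$ be the mean and standard deviation of $W(f^\star(x)+\epsilon)$, and let $\osc W=\sup W-\inf W$. With $V_Q(s)=\inf_aQ(s,a)$, the Bellman optimality operator is
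\[
T^\star Q=c+\gamma PV_Q .
\]
Its fixed point is $Q^\star$, and $V^\star=V_{Q^\star}$ is the optimal discounted cost. A policy is a Borel map $\pi:\mathcal S\to\mathcal A$, and $V^\pi$ is its discounted cost.

\noindent\textbf{Offline RL.} The dataset consists of $N$ independent pairs $(x_i,s_i')$, with $x_i\sim\mu$ and $s_i'=f^\star(x_i)+\epsilon_i$. The learner knows none of $f^\star$, $P_\epsilon$, and $\mu$.

The Hellinger distance between densities is defined by $\hel^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$. The total variation distance is at most $\hel$.

\subsection{Residuals-based Bellman Optimality Operator}
For $f:\mathcal X\to\R^d$, the operator of \cite{zhuyu} is
\[
(\hat T_fQ)(x)=c(x)+\frac\gamma N\sum_{i=1}^NV_Q\bigl(f(x)+s_i'-f(x_i)\bigr).
\]
Like $T^\star$, it is monotone, and adding a constant $u$ to $Q$ adds $\gamma u$ to the result. Hence it is a $\gamma$-contraction. Its fixed point $\hat Q_f$ has values in $[0,H]$. Given a regression estimate $\hat f_N$, the residuals-based estimator is $\hat Q_N=\hat Q_{\hat f_N}$.

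\section{RESIDUALS-BASED OFFLINE RL WITH EXPANSIVE DYNAMICS}\label{sec:main}
We first bound the error of $\hat Q_f$ for an arbitrary $f$. We then introduce the coverage condition and use it to estimate $PW$ for a fixed $W$. Finally, we iterate this estimate to select $\hat f_N$.

\subsection{Properties of the Fixed Points}
\begin{assumption}\label{ass:lip}
There are known constants $L_c,L_f,R\ge1$ such that $\|f^\star\|_\infty\le R$ and, for every $a$, the maps $c(\cdot,a)$ and $f^\star(\cdot,a)$ are Lipschitz with constants $L_c$ and $L_f$.
\end{assumption}

No relation between $\gamma$ and $L_f$ is imposed. Define
\[
\omega(u)=\sum_{t\ge0}\gamma^t\min\{1,L_cL_f^tu\},\qquad u\ge0.
\]
This function is continuous, nondecreasing, and concave, with $\omega(0)=0$, so it is subadditive. We call $W$ \emph{$\omega$-continuous} if $|W(s)-W(\tilde s)|\le\omega(\|s-\tilde s\|)$ for all $s,\tilde s$. Let $\mathcal Q_\omega$ be the set of $Q:\mathcal X\to[0,H]$ such that every $Q(\cdot,a)$ is $\omega$-continuous. The next fact is a version of the continuity results in \cite{maran23,harder}.

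\begin{proposition}[Continuity of $Q^\star$]\label{prop:cont}
Under Assumption~\ref{ass:lip}, $T^\star$ maps $\mathcal Q_\omega$ into itself, and $Q^\star\in\mathcal Q_\omega$.
\end{proposition}
\begin{proof}
If $Q\in\mathcal Q_\omega$, then $V_Q$ is $\omega$-continuous. Use the same action and the same noise at two states at distance $u$. The values of $T^\star Q$ then differ by at most $\min\{1,L_cu\}+\gamma\omega(L_fu)=\omega(u)$. Since $\mathcal Q_\omega$ is closed under uniform limits, it contains the fixed point.
\end{proof}

The next lemma expresses the total variance argument of \cite{azar} without reference to a policy. Let $\Phi_\lambda(q)=q+\lambda(H^2-q^2)$ and $\sigma_\star(x)=\sigma_x(V^\star)$. If $|\lambda|\le1/(2H)$, then $\Phi_\lambda$ is nondecreasing and $2$-Lipschitz on $[0,H]$. In particular, $V_{\Phi_\lambda(Q^\star)}=\Phi_\lambda(V^\star)$.

\begin{lemma}\label{lem:var}
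For $\lambda\ge0$,
\begin{align*}
c+\gamma P\Phi_\lambda(V^\star)&\le\Phi_\lambda(Q^\star)-\gamma\lambda\sigma_\star^2+2\lambda H,\\
c+\gamma P\Phi_{-\lambda}(V^\star)&\ge\Phi_{-\lambda}(Q^\star)+\gamma\lambda\sigma_\star^2-2\lambda H.
\end{align*}
\end{lemma}
\begin{proof}
We have $\gamma(PV^\star)^2\ge(Q^\star-c)^2\ge(Q^\star)^2-2H$. Therefore
\[
\gamma P\bigl(H^2-(V^\star)^2\bigr)\le H^2-(Q^\star)^2-\gamma\sigma_\star^2+2H.
\]
Multiply by $\pm\lambda$ and add $c+\gamma PV^\star=Q^\star$.
\end{proof}

We will use Lemma~\ref{lem:var} with $\lambda=\rho/\sqrt H\le1/(2H)$ for some $\rho>0$. In that case,
\begin{equation}\label{eq:amgm}
2\rho\sigma_\star+2H\rho^2\le\lambda\sigma_\star^2+2\lambda H .
\end{equation}

For the rest of this section, fix $\delta\in(0,1)$ and $N\ge\max\{2,d,H\}$. Set $\ell=\lceil H\log(8HN)\rceil$ and
\[
\tau=\frac1{16\sqrt d\,HNL_cL_f^\ell},\quad r=\frac{\delta\tau}{6N^2},\quad\Lambda_0=d\log\frac{3R}r .
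\]
Since $\omega(u)\le H(L_cL_f^\ell u+\gamma^\ell)$ and $\gamma^\ell\le e^{-\ell/H}$,
\begin{equation}\label{eq:scales}
\omega(2\tau\sqrt d)\le\frac1{4N},\qquad e^{\Lambda_0}\ge\frac{288N^3}\delta .
\end{equation}
Let $\mathcal Z$ be an $r$-net of the ball of radius $R$ in $\R^d$, with $|\mathcal Z|\le e^{\Lambda_0}$.

\begin{proposition}[Arbitrary regression estimates]\label{prop:plug}
Under Assumption~\ref{ass:lip}, with probability at least $1-\delta/4$, all bounded $f$ satisfy
\[
\|\hat Q_f-Q^\star\|_\infty\le10\sqrt{\frac{H^3\Lambda_0}N}+2H\omega\bigl(2\|f-f^\star\|_\infty\bigr).
\]
\end{proposition}
\begin{proof}
Let $\rho=2\sqrt{\Lambda_0/N}$ and $\lambda=\rho/\sqrt H$. The first term of the bound equals $5\lambda H^2$, so we may assume $\lambda\le1/(2H)$. Each of the two functions $W=\Phi_{\pm\lambda}(V^\star)$ is $2\omega$-continuous, with $\osc W\le2H$ and $\sigma_x(W)\le2\sigma_\star(x)$. By Bernstein's inequality, outside an event of probability $4|\mathcal Z|e^{-2\Lambda_0}\le\delta/4$, both satisfy
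\begin{multline*}
\Bigl|\frac1N\sum_iW(z+\epsilon_i)-\E W(z+\epsilon)\Bigr|\\
\le\rho\sqrt{\operatorname{Var}W(z+\epsilon)}+H\rho^2,\qquad z\in\mathcal Z.
\end{multline*}
Moving from a nearest $z\in\mathcal Z$ to $f^\star(x)$ changes each value of $W$ by at most $2\omega(r)\le1/(2N)$. This adds at most $3/(2N)\le H\rho^2$ to the bound. Replacing $f^\star(x)+\epsilon_i$ by $f(x)+s_i'-f(x_i)$ adds at most $b:=2\omega(2\|f-f^\star\|_\infty)$. Thus the scenario average of $W$ is within $2\rho\sigma_\star+2H\rho^2+b$ of $PW$. By \eqref{eq:amgm} and Lemma~\ref{lem:var},
\begin{align*}
\hat T_f\Phi_\lambda(Q^\star)&\le\Phi_\lambda(Q^\star)+4\lambda H+b,\\
\hat T_f\Phi_{-\lambda}(Q^\star)&\ge\Phi_{-\lambda}(Q^\star)-4\lambda H-b.
\end{align*}
Iterating $\hat T_f$ and using $|\Phi_{\pm\lambda}(q)-q|\le\lambda H^2$ gives $\|\hat Q_f-Q^\star\|_\infty\le5\lambda H^2+Hb$.
\end{proof}

For bounded $c$ and $f^\star$, Proposition~\ref{prop:plug} already removes the condition $\gamma L_f<1$ and Assumptions 3, 5, and 6 of \cite{zhuyu} from the guarantees of that paper. However, if $\gamma L_f>1$ and the regression error is of order $N^{-1/2}$, its last term is of order $N^{-\alpha/2}$. The rest of this section removes that loss.

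\subsection{Fourier Coverage}
\begin{assumption}\label{ass:class}
The function $f^\star$ belongs to a known class $\mathcal F$ of Borel maps $f:\mathcal X\to\R^d$ with $\|f\|_\infty\le R$. For each $u>0$, the least size $\mathcal N(u)$ of a supremum-norm $u$-net of $\mathcal F$, contained in $\mathcal F$, is finite.
\end{assumption}

Set $\Lambda=\Lambda_0+\log\mathcal N(r)$. We call $\mathcal F$ a \emph{$p$-parameter class} if $\mathcal N(u)\le(3R/u)^p$ for $u\in(0,1]$. After enlarging $R$, this includes every class with a Lipschitz parametrization by a bounded subset of $\R^p$.

\begin{assumption}\label{ass:cover}
There is $\kappa<\infty$ such that, for every $h=\xi^\top(f-f')$ with $f,f'\in\mathcal F$ and $\xi\in\R^d$, and every $b\in\mathbb C$,
\begin{equation}\label{eq:cover}
\sup_{x\in\mathcal X}|e^{\ii h(x)}-b|^2\le\kappa^2\,\E_{X\sim\mu}|e^{\ii h(X)}-b|^2 .
\end{equation}
\end{assumption}

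This assumption involves only $\mathcal F$ and $\mu$, and the learner need not know $\kappa$. Taking $b=0$ shows that $\kappa\ge1$. Letting $\xi\to0$ gives
\begin{equation}\label{eq:usual}
\sup_x|h(x)-b|^2\le\kappa_0^2\,\E|h(X)-b|^2,\qquad b\in\R,
\end{equation}
with $\kappa_0=\kappa$. This is the usual condition under which least squares with an intercept extrapolates. The next proposition shows that \eqref{eq:cover} often asks for little more.

\begin{proposition}[Sufficient conditions]\label{prop:cover}
Assumption~\ref{ass:cover} holds in each of the following cases.

(i) Every difference $f-f'$ takes each of its values with probability at least $q$. Then $\kappa=q^{-1/2}$ works.

(ii) For every nonconstant $h$, the law of $h(X)/\osc h$ dominates $q$ times a distribution with density at most $D$. Then $\kappa=24D/\sqrt q$ works.

(iii) Every $f\in\mathcal F$ equals $f_0+M\phi$ for some matrix $M$, the feature vector $\phi(X)$ is log-concave, and \eqref{eq:usual} holds. Then $\kappa=48\kappa_0$ works.

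(iv) The set $\mathcal X$ is a compact subset of a connected open set $\Omega\subseteq\R^k$, and $\mathcal F=\{f_\theta:\theta\in\Theta\}$ for a compact box $\Theta\subset\R^p$. The map $(\theta,x)\mapsto f_\theta(x)$ is real analytic on $\Theta'\times\Omega$ for an open $\Theta'\supset\Theta$. The measure $\mu$ dominates a positive multiple of Lebesgue measure on some ball $B\subset\mathcal X$.
\end{proposition}
\begin{proof}
Part (i) is immediate.

For (ii), note that $D\ge1$. Let $t=\osc h>0$, $t_1=\min\{1,t\}$, and $u=t_1/(8D)$. The points of the unit circle within $u$ of $b$ lie in an arc of length at most $\pi u$. Under the dominated distribution, $e^{\ii h}$ falls in this arc with probability at most
\[
\frac Dt\,\pi u\Bigl(\frac t{2\pi}+1\Bigr)\le\frac{4Du}{t_1}=\frac12 .
\]
Hence $\|e^{\ii h}-b\|_{L^2(\mu)}\ge u\sqrt{q/2}$. Also $\sup|e^{\ii h}-b|\le2t_1+\|e^{\ii h}-b\|_{L^2(\mu)}$. The ratio of the two norms is therefore at most $1+16\sqrt2D/\sqrt q\le24D/\sqrt q$.

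For (iii), $h(X)$ is log-concave, so its density is at most the reciprocal of its standard deviation \cite[Lemma~5.5]{lv}. By \eqref{eq:usual}, $\osc h$ is at most $2\kappa_0$ standard deviations. Apply (ii) with $q=1$ and $D=2\kappa_0$.

For (iv), we first prove a norm comparison of the type studied in \cite{fn}. Let $x_0$ be the center of $B$. For $\vartheta=(\theta,\theta',\xi)\in\Xi:=\Theta^2\times[-1,1]^d$, let $h_\vartheta=h-h(x_0)$ with $h=\xi^\top(f_\theta-f_{\theta'})$. Fix an open $\Omega'\supset\mathcal X$ with compact closure in $\Omega$, and an integer $j>k/2+2$. The functions
\[
A_1(\vartheta)=\|h_\vartheta\|^2_{W^{j,2}(\Omega')},\qquad A_2(\vartheta)=\|h_\vartheta\|^2_{L^2(B)}
\]
are analytic near $\Xi$. We claim that $A_1\le C_1A_2$ on $\Xi$ for some $C_1$.

Otherwise, the semianalytic set $\{(\vartheta,u):\vartheta\in\Xi,\ u>0,\ A_2<uA_1\}$ has a point $(\vartheta_0,0)$ in its closure. The curve selection lemma \cite{loj} gives an analytic curve $(\vartheta(t),u(t))$ that equals this point at $t=0$ and lies in the set for small $t>0$. As $A_1>0$ there, we can write $h_{\vartheta(t)}(x)=t^l\psi(t,x)$ with $\psi$ analytic and $\psi(0,\cdot)\not\equiv0$. Since $\Omega$ is connected, $\psi(0,\cdot)$ does not vanish identically on $B$. So $A_2/A_1$ has a positive limit along the curve, which contradicts $u(t)\to0$.

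By the claim and the interior Sobolev embedding, the functions $v=h_\vartheta/\|h_\vartheta\|_{L^2(B)}$, for nonconstant $h$, are uniformly bounded on $\mathcal X$ together with two derivatives. As $v(x_0)=0$, we have $\sup_B\|\nabla v\|\ge c_1$ for a uniform $c_1>0$. Hence $B$ contains a cube of fixed size on which the derivative of $v$ along one edge direction is at least $c_1/2$. For $X$ uniform on this cube, $v(X)/\osc v$ has a uniformly bounded density. The condition in (ii) is unchanged by scaling and translating $h$, so (ii) applies.
\end{proof}

In case (iv), the support of the data may be an arbitrarily small ball. If $\mathcal A$ is finite, (iv) can be applied to each action separately, since \eqref{eq:cover} passes to finite mixtures with positive weights.

\subsection{Estimating One Bellman Step}
Let $\mathcal F_0\subseteq\mathcal F$ be an $r$-net of size $\mathcal N(r)$. Round the values of each $f\in\mathcal F_0$ to a nearest point of $\mathcal Z$, and call the resulting class $\mathcal G$. For the analysis, fix $f^\circ\in\mathcal F_0$ within $r$ of $f^\star$, and let $g^\circ\in\mathcal G$ be its rounding. Then $\|g^\circ-f^\star\|_\infty\le2r$.

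The learner replaces $s_i'$ by $y_i=s_i'+\tau\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. Let $\mathcal D$ be the convex set of densities obtained by convolving a distribution on $\R^d$ with the law of $\tau\zeta_1$. Write $\nu_z=\nu(\cdot-z)$. The Hellinger distance between Gaussians and the data processing inequality give
\begin{equation}\label{eq:shift}
\hel(\nu_z,\nu_{z'})\le\|z-z'\|/(2\tau),\qquad\nu\in\mathcal D .
\end{equation}
We call the data \emph{ideal} if instead $y_i=g^\circ(x_i)+\epsilon_i+\tau\zeta_i$. By \eqref{eq:shift}, the actual and ideal laws of $(x_i,y_i)_{i\le N}$ are within $Nr/\tau\le\delta/4$ in total variation.

The next lemma shows that two models that are close on the data are close everywhere, whatever their noise distributions are.

\begin{lemma}\label{lem:extra}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:cover} hold and $64\kappa^2\Lambda\le n\le N$. With probability at least $1-e^{-\Lambda}$, for all $g,g'\in\mathcal G$ and $\nu,\nu'\in\mathcal D$,
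\begin{multline*}
\sup_x\hel^2(\nu_{g(x)},\nu'_{g'(x)})\\
\le\frac{2\kappa^2}n\sum_{i=1}^n\hel^2(\nu_{g(x_i)},\nu'_{g'(x_i)})+\frac{7\kappa^2}N .
\end{multline*}
\end{lemma}
\begin{proof}
For a unit vector $(b_1,b_2)\in\mathbb C^2$, consider
\[
F=|b_1e^{\ii\xi^\top(f-f')}-b_2|^2=1-\operatorname{Re}\bigl(we^{\ii\xi^\top(f-f')}\bigr),
\]
where $w=2b_1\bar b_2$ ranges over the closed unit disc. For $f,f'\in\mathcal F$, \eqref{eq:cover} gives $0\le F\le\kappa^2\E F(X)$. By the multiplicative Chernoff bound, $\sup F\le\frac{2\kappa^2}n\sum_iF(x_i)$ except with probability $e^{-n/(8\kappa^2)}\le e^{-8\Lambda}$.

Take a union bound over $f,f'\in\mathcal F_0$, over $w$ in a $1/(3N)$-net of the disc, and over $\xi$ in a $1/(6NR)$-net of the ball of radius $N/\tau$. There are at most $\mathcal N(r)^2(7N)^2e^{\Lambda_0}\le e^{3\Lambda}$ choices. Now let $F$ be built from $g,g'\in\mathcal G$, any $w$, and any $\|\xi\|\le N/\tau$. It is uniformly within $2/(3N)+2rN/\tau\le1/N$ of one of these choices. Hence
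\begin{equation}\label{eq:freq}
\sup F\le\frac{2\kappa^2}n\sum_iF(x_i)+\frac{3\kappa^2}N .
\end{equation}

Let $A$ and $B$ be the unitary Fourier transforms of $\sqrt\nu$ and $\sqrt{\nu'}$, with kernel $e^{\ii\xi^\top y}$. By Plancherel's theorem,
\[
\hel^2(\nu_{g(x)},\nu'_{g'(x)})=\int\bigl|A(\xi)e^{\ii\xi^\top(g-g')(x)}-B(\xi)\bigr|^2d\xi .
\]
The integrand has the form $(|A|^2+|B|^2)F(x)$, and $\int(|A|^2+|B|^2)=2$. Integrating \eqref{eq:freq} over $\|\xi\|\le N/\tau$ bounds that part of the integral by the claimed sum plus $6\kappa^2/N$. Applying \eqref{eq:shift} to small coordinate shifts and using Fatou's lemma gives $\int\|\xi\|^2|A|^2\le d/(4\tau^2)$, and likewise for $B$. So the remaining frequencies contribute at most $d/N^2\le1/N$.
\end{proof}

The following testing lemma is classical \cite{lecam,birge}. We prove the form that we need.

\begin{lemma}\label{lem:test}
Let $\mathcal P,\mathcal P'$ be nonempty convex sets of probability densities on a $\sigma$-finite measure space. Suppose $\hel^2(\nu,\nu')\ge D>0$ for all $\nu\in\mathcal P$ and $\nu'\in\mathcal P'$. There is a test on $n$ independent observations that, whenever the average of their laws lies in one of the two sets, selects that set with probability at least $1-e^{-nD/4}$.
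\end{lemma}
\begin{proof}
Let $b=D/4$. The set $\{t\in L^\infty:b\le t\le1/b\}$ is convex and weak-$*$ compact. The functional $\int(\nu t+\nu'/t)$ is affine in $(\nu,\nu')$. It is convex and weak-$*$ lower semicontinuous in $t$, because $\int\nu'/t=\sup_{u\in L^\infty}\int(2u-u^2t)\nu'$. Under these conditions, the minimum over $t$ and the supremum over $(\nu,\nu')$ can be exchanged \cite{fan}. For a given pair, clipping $\sqrt{\nu'/\nu}$ to $[b,1/b]$ gives a value of at most $2\int\sqrt{\nu\nu'}+2b\le2-D/2$. Hence a single $t$ satisfies
\[
\sup_{\nu\in\mathcal P}\int\nu t+\sup_{\nu'\in\mathcal P'}\int\nu'/t\le2-D/2 .
\]
Multiply $t$ by a constant so that the two suprema are equal. Each is then at most $1-D/4$. Select $\mathcal P$ if the product of $t$ over the observations is below $1$. If the average law lies in $\mathcal P$, the expected product is at most $(1-D/4)^n$ by the arithmetic-geometric mean inequality, and Markov's inequality applies. The other case is the same with $1/t$.
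\end{proof}

We now define an estimate $\bar PW$ from a batch $(x_i,y_i)_{i\le n}$, for a given $W$ with $|W|\le H$. Let $\mathcal M=N^{-1}\mathbb Z\cap[-2H,2H]$. A \emph{cell} is a tuple $(g,z,m,v)\in\mathcal G\times\mathcal Z\times\mathcal M^2$ with $v\ge0$. Its members are the $\nu\in\mathcal D$ such that
\[
\Bigl|\int W\nu_z-m\Bigr|\le\frac1N,\qquad\int(W-m)^2\nu_z\le v^2 .
\]
They form a convex set. Cells without members are discarded. Two cells, with first entries $g$ and $g'$, are \emph{separated} if all their respective members $\nu$ and $\nu'$ satisfy
\[
\frac1n\sum_{i=1}^n\hel^2(\nu_{g(x_i)},\nu'_{g'(x_i)})\ge\frac{28\Lambda}n .
\]
The left side is the squared Hellinger distance between the densities $n^{-1}\nu_{g(x_i)}(y)$ and $n^{-1}\nu'_{g'(x_i)}(y)$ on $\{1,\dots,n\}\times\R^d$. For each separated pair, we apply the test of Lemma~\ref{lem:test} to the observations $(i,y_i)$. A cell \emph{survives} if it wins all its tests. Set
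\[
\bar PW(x)=\frac2N+\max\{m:\text{some }(g,g(x),m,v)\text{ survives}\},
\]
where an empty maximum is $0$.

\begin{lemma}\label{lem:step}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:cover} hold, the data are ideal, $n\le N$, and $\rho:=8\kappa\sqrt{\Lambda/n}\le1$. Let $W$ be a fixed $2\omega$-continuous function with $|W|\le H$. With probability at least $1-2e^{-\Lambda}$, for all $x$,
\[
0\le\bar PW(x)-PW(x)\le2\rho\,\sigma_x(W)+\rho^2\osc W+\frac{12}N .
\]
\end{lemma}
\begin{proof}
Call a cell \emph{true} if its first entry is $g^\circ$ and the density of $\epsilon+\tau\zeta$ is a member. There are at most $e^{3\Lambda}$ cells. Given the $x_i$, a true cell loses any one test with probability at most $e^{-7\Lambda}$. So, with probability at least $1-2e^{-\Lambda}$, all true cells survive and the conclusion of Lemma~\ref{lem:extra} holds. We work on this event and fix $x$.

The variables $W(f^\star(x)+\epsilon)$ and $W(g^\circ(x)+\epsilon+\tau\zeta)$ differ by at most $2\omega(2r+\tau\|\zeta\|)$. With $u_0=2\tau\sqrt d$, concavity gives $\omega(u)\le\omega(u_0)(1+u/u_0)$. By \eqref{eq:scales}, the difference has $L^2$ norm at most $4\omega(u_0)\le1/N$. Hence there is a true cell $(g^\circ,g^\circ(x),m^\circ,v^\circ)$ with
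\begin{equation}\label{eq:true}
|m^\circ-PW(x)|\le2/N,\qquad v^\circ\le\sigma_x(W)+3/N .
\end{equation}
It survives, which proves the lower bound.

Let $(g,g(x),m,v)$ be any surviving cell. Two surviving cells cannot be separated. By Lemma~\ref{lem:extra}, this cell and the true cell therefore have members $\nu$ and $\nu'$ such that $\varphi=\nu_{g(x)}$ and $\psi=\nu'_{g^\circ(x)}$ satisfy
\[
\hel^2(\varphi,\psi)\le56\kappa^2\Lambda/n+7\kappa^2/N\le\rho^2 .
\]
Multiply the identity
\[
\varphi-\psi=2\sqrt\psi(\sqrt\varphi-\sqrt\psi)+(\sqrt\varphi-\sqrt\psi)^2
\]
by $W-\int W\psi$ and integrate. The variance of $W$ under $\psi$ is at most $(v^\circ)^2$, so the Cauchy--Schwarz inequality gives $\int W(\varphi-\psi)\le2\rho v^\circ+\rho^2\osc W$. Thus $m\le m^\circ+2/N+2\rho v^\circ+\rho^2\osc W$. The upper bound follows from \eqref{eq:true}.
\end{proof}

\subsection{Algorithm and Finite Sample Guarantees}
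Algorithm~\ref{alg} first computes a pilot estimate $\widetilde Q$ by the monotone variance-reduced scheme of \cite{sidford}, with $\bar P$ in place of sample means. It then selects the transition function whose residuals-based fixed point is closest to the pilot. Let
\[
K=\lceil\log_2N\rceil,\ \ J=\lceil2H\rceil,\ \ n_1=\Bigl\lfloor\frac N{2K}\Bigr\rfloor,\ \ n_2=\Bigl\lfloor\frac N{2KJ}\Bigr\rfloor .
\]

\begin{algorithm}[ht]
\caption{Residuals-based Offline RL with Tested Regression.}
\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $Q\equiv H$.
\FOR{each of $K$ epochs}
\STATE Set $U=V_Q$. Compute $B=\bar PU$ from $n_1$ unused observations.
\FOR{each of $J$ steps}
\STATE Compute $B'=\bar P(V_Q-U)$ from $n_2$ unused observations.
\STATE Set $Y=\max\{0,c+\gamma B+\gamma B'\}$.
\STATE Set $Y'(s,a)=\inf_{\tilde s\in\mathcal S}\{Y(\tilde s,a)+\omega(\|s-\tilde s\|)\}$.
\STATE Replace $Q$ by $\min\{Q,Y'\}$.
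\ENDFOR
\ENDFOR
\STATE Set $\widetilde Q=Q$ and $\hat f_N\in\arg\min_{f\in\mathcal F_0}\|\hat Q_f-\widetilde Q\|_\infty$.
\STATE \textbf{Output:} $\hat Q_N=\hat Q_{\hat f_N}$ and a policy $\hat\pi_N$ with $\widetilde Q(s,\hat\pi_N(s))\le V_{\widetilde Q}(s)+1/N$ for all $s$.
\end{algorithmic}
\end{algorithm}

Since $\omega$ is subadditive, every iterate lies in $\mathcal Q_\omega$. To obtain a Borel $\hat\pi_N$, partition $\mathcal S$ into countably many Borel sets of diameter at most $\tau$. On each set, use an action that is $1/(2N)$-greedy at one of its points. The iterates are determined by the rounded values $g(x_i)$ and the test outcomes. They therefore range over a finite set of functions, and all events concerning them are measurable.

\begin{theorem}[Finite sample guarantee]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose Assumptions~\ref{ass:lip}--\ref{ass:cover} hold and
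\[
\eta_N:=C\kappa\sqrt{\frac{H^3\Lambda\log N}N}\le1 .
\]
Then, for every noise distribution $P_\epsilon$, on an event of probability at least $1-\delta$,
\[
\|\hat Q_N-Q^\star\|_\infty\le\eta_N,\qquad\|V^{\hat\pi_N}-V^\star\|_\infty\le\eta_N .
\]
\end{theorem}
\begin{proof}
Let $\rho_j=8\kappa\sqrt{\Lambda/n_j}$ for $j=1,2$. If $C$ is large enough, then $n_2\ge1$ and
\begin{equation}\label{eq:small}
H^{3/2}\rho_1\le\eta_N/100,\qquad H\rho_2\le\eta_N/100 .
\end{equation}
In particular, $\rho_1\le\rho_2\le1$ and $\lambda:=\rho_1/\sqrt H\le1/(2H)$.

There are at most $N$ calls to $\bar P$, and the argument of each call is independent of its batch. For ideal data, all calls satisfy the conclusion of Lemma~\ref{lem:step} except with probability $2Ne^{-\Lambda}\le\delta/4$. For the actual data, this probability is at most $\delta/2$. We work on the event that all calls satisfy it and that the conclusion of Proposition~\ref{prop:plug} holds.

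\emph{Monotonicity.} We show that $Q\ge T^\star Q$ throughout. This holds initially. In each step, $Y\ge c+\gamma PV_Q=T^\star Q$. Since $T^\star Q\in\mathcal Q_\omega$ by Proposition~\ref{prop:cont}, also $Y'\ge T^\star Q$. The next iterate $Q^+$ thus satisfies $Q\ge Q^+\ge T^\star Q\ge T^\star Q^+$. Iterating $T^\star$ shows that every iterate is at least $Q^\star$.

\emph{One epoch.} Let $\Delta=\|Q-Q^\star\|_\infty$ at the start of an epoch. During the epoch, $V^\star\le V_Q\le U\le V^\star+\Delta$. Hence $\sigma_x(U)\le\sigma_\star(x)+\Delta/2$, $\osc(V_Q-U)\le\Delta$, and $\sigma_x(V_Q-U)\le\Delta/2$. Lemma~\ref{lem:step}, the bound $24/N\le H\rho_1^2$, and \eqref{eq:amgm} give
\begin{align*}
Q^+\le Y&\le c+\gamma PV_Q+\gamma(2\rho_1\sigma_\star+2H\rho_1^2)+3\rho_2\Delta\\
&\le c+\gamma PV_Q+\gamma\lambda\sigma_\star^2+2\lambda H+3\rho_2\Delta .
\end{align*}
If $Q\le\Phi_\lambda(Q^\star)+u$ for a constant $u$, Lemma~\ref{lem:var} now gives
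\[
Q^+\le\Phi_\lambda(Q^\star)+\gamma u+4\lambda H+3\rho_2\Delta .
\]
We may start from $u=\Delta$. Since $\gamma^J\le e^{-2}$, the error after $J$ steps is at most
\[
5\lambda H^2+(\gamma^J+3H\rho_2)\Delta\le5H^{3/2}\rho_1+\Delta/2 .
\]
After $K$ epochs, using $\rho_1\ge8\sqrt{\Lambda/N}\ge1/N$, we get
\[
0\le\widetilde Q-Q^\star\le10H^{3/2}\rho_1+H/N\le11H^{3/2}\rho_1 .
\]

\emph{The fixed point.} By Proposition~\ref{prop:plug} and \eqref{eq:scales},
\[
\|\hat Q_{f^\circ}-Q^\star\|_\infty\le10\sqrt{\frac{H^3\Lambda_0}N}+\frac H{2N}\le2H^{3/2}\rho_1 .
\]
The choice of $\hat f_N$ gives
\[
\|\hat Q_N-Q^\star\|_\infty\le\|\hat Q_{f^\circ}-Q^\star\|_\infty+2\|\widetilde Q-Q^\star\|_\infty ,
\]
which is at most $24H^{3/2}\rho_1\le\eta_N$ by \eqref{eq:small}.

\emph{The policy.} At $x=(s,\hat\pi_N(s))$, we have
\[
c(x)+\gamma PV_{\widetilde Q}(x)\le\widetilde Q(x)\le V_{\widetilde Q}(s)+1/N .
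\]
Iterating along $\hat\pi_N$ gives $V^{\hat\pi_N}\le V_{\widetilde Q}+H/N\le V^\star+12H^{3/2}\rho_1\le V^\star+\eta_N$.
\end{proof}

\begin{corollary}[Parametric classes]\label{cor}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:cover} hold for a $p$-parameter class, and let $\eta\in(0,1]$. For an absolute constant $C'$, both errors in Theorem~\ref{thm:upper} are at most $\eta$ with probability at least $1-\delta$ whenever
\[
\frac N{\log N\,\log(RL_cN/\delta)}\ge\frac{C'\kappa^2(p+d)H^3(1+H\log L_f)}{\eta^2}.
\]
\end{corollary}
\begin{proof}
We have $\Lambda\le(p+d)\log(3R/r)$. Since $N\ge\max\{2,d,H\}$, the definition of $r$ bounds $\log(3R/r)$ by an absolute multiple of $(1+H\log L_f)\log(RL_cN/\delta)$.
\end{proof}

For a fixed model class and confidence level, the error is thus $O(N^{-1/2}\log N)$, uniformly over $P_\epsilon$. In the regime $\gamma L_f<1$ of \cite{zhuyu}, with $\gamma\ge1/2$, we have $H\log L_f\le2$. The sample size is then $\widetilde O(\kappa^2(p+d)H^3/\eta^2)$, with no factor $L_c/(1-\gamma L_f)$.

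\section{LOWER BOUNDS}\label{sec:lower}
All our examples have states $(z,w)\in[0,1]\times\R$, cost $c=z$, noise in the second coordinate only, and transition functions
\begin{equation}\label{eq:system}
\bigl(\min\{1,\max\{L_fz,F(w),I(a)\}\},\ g_\theta(a)\bigr).
\end{equation}
Here $F\ge0$ is $1$-Lipschitz, $I(a)\in\{0,1\}$, and $|g_\theta|\le1$. Only $\theta$ is unknown. Assumption~\ref{ass:lip} holds with $L_c=1$ and $R=2$. The first coordinate amplifies small signals, a device also used in \cite{maran24}. Every trajectory from $(z,w)$ has discounted cost at least $\omega(z)$. The logged states $s_i$ all equal $(0,0)$. For $d>2$, we append zero coordinates.

\subsection{Minimax Sample Complexity}
\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $L_f\ge1$, $\kappa\ge2$, $p\ge1$, $d\ge2$, $0<\eta\le c_0H$, and
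\[
N\le c_0\,\kappa^2pH^3(1+H\log L_f)/\eta^2 .
\]
There are a $p$-parameter class $\mathcal F$, a distribution $\mu$, and a zero-mean $P_\epsilon$ such that Assumptions~\ref{ass:lip}--\ref{ass:cover} hold for every $f^\star\in\mathcal F$, with $L_c=1$ and $R=2$, and the following is true. For any estimator $\hat Q$, some $f^\star\in\mathcal F$ gives $\|\hat Q-Q^\star\|_\infty>\eta$ with probability at least $1/3$. The same holds for $\|V^{\hat\pi}-V^\star\|_\infty$ and any learned policy $\hat\pi$. The learner may be randomized and may know $\mu$ and $P_\epsilon$.
\end{theorem}
\begin{proof}
\emph{Construction.} Set
\[
\beta=2^{-20}L_f^{-H},\quad k=\lfloor p\log_2(1/\beta)\rfloor,\quad t=2^{31}\eta/H .
\]
Then $k\ge\max\{20,p(1+H\log L_f)\}$, and $t\le1$ if $c_0$ is small. Let $\mathcal A=\{0,1\}^k$, with first two unit vectors $e_1,e_2$. For $\theta\in\{0,1\}^k$, let $\langle\theta,a\rangle\in\{0,1\}$ be the inner product modulo $2$. In \eqref{eq:system}, take
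\begin{gather*}
g_\theta(a)=2\beta\langle\theta,a\rangle,\qquad I(a)=\mathbf 1\{a\notin\{e_1,e_2\}\},\\
F(w)=\max\{0,\beta-\dist(w,4\beta\mathbb Z)\}.
\end{gather*}
The class has diameter $2\beta$ and size $2^k\le\beta^{-p}$, so it is a $p$-parameter class.

Under $\mu$, the action is uniform on $\mathcal A$ with probability $4/\kappa^2$, and is $0$ otherwise. For uniform $a$, the pair $(\langle\theta,a\rangle,\langle\theta',a\rangle)$ takes each of its values with probability at least $1/4$. Proposition~\ref{prop:cover}(i) gives Assumption~\ref{ass:cover}.

Let $q_0=(1+t)/(4H)$ and $q_1=(1-t)/(4H)$. Define a distribution $\varpi$ on residues modulo $4$ by $\varpi(0)=q_0$, $\varpi(2)=q_1$, and $\varpi(1)=\varpi(3)=1/2-1/(4H)$. With $M=32N$, the noise equals $\beta j$ with probability $\varpi(j)/(2M)$ for integers $|j|<4M$, and with probability $q_0/(4M)$ for each of $j=\pm4M$. It is symmetric. After action $a$, the second coordinate lies in $4\beta\mathbb Z$ with probability $q_{\langle\theta,a\rangle}$.

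\emph{The data do not reveal $(\theta_1,\theta_2)$.} Given $a$, the law of the observed integer $w'/\beta$ is within $1/M$ in total variation of the law of $4Z+E$. Here $Z$ is uniform on $\{-M,\dots,M-1\}$, and $E\in\{0,1,2,3\}$ is independent of $Z$ with law $\varpi(\cdot-2\langle\theta,a\rangle)$. Making this replacement in all observations costs at most $1/32$. We also reveal the indicator $B$ that the action was drawn uniformly.

Take the case $t=0$ as a reference law. The likelihood ratio of one observation is
\[
\mathcal L_\theta=1+tB(-1)^{\langle\theta,a\rangle}\bigl(\mathbf 1\{E=0\}-\mathbf 1\{E=2\}\bigr).
\]
Under the reference law, orthogonality of parities gives
\[
\E[\mathcal L_\theta\mathcal L_{\theta'}]=1+\frac{2t^2}{\kappa^2H}\mathbf 1\{\theta=\theta'\}.
\]
Fix $(\theta_1,\theta_2)$ and draw the other bits uniformly. For small $c_0$, the $\chi^2$ divergence of the resulting law of the dataset from the reference law is at most
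\[
2^{2-k}\exp\Bigl(\frac{2Nt^2}{\kappa^2H}\Bigr)\le2^{2-k}e^{2^{63}c_0k}\le2^{2-k/2}\le2^{-8}.
\]
The corresponding total variation distance is at most $1/32$. Undoing the replacement, any two of the four mixtures are within $1/8$. Every test between two of them thus errs with probability at least $7/16$ for some $\theta$.

\emph{Value estimation.} Let $A=\omega(\beta)$. Then $A\ge2^{-20}\gamma^{\lceil H\rceil}H\ge2^{-23}H$, so $At\ge2^8\eta$. An action outside $\{e_1,e_2\}$ makes all later costs equal to $1$. Replacing such actions by $e_1$ never increases the cost of a policy, so we consider only $e_1$ and $e_2$.

A state $(0,w)$ with $w\in4\beta\mathbb Z$ has value $\gamma A$, because $z$ moves to $\beta$ and $F\le\beta$ has no further effect. Call the other states in $\{0\}\times\beta\mathbb Z$ \emph{idle}, and fix an idle state $s_0$. If $q=\min\{q_{\theta_1},q_{\theta_2}\}$, the Bellman equation at idle states is solved by
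\[
v(q)=\frac{\gamma^2Aq}{1-\gamma+\gamma q}.
\]
Using $\gamma\ge1/2$ and $1-\gamma+\gamma q\le3/(2H)$, we obtain
\[
\gamma A-v(q)\ge A/3,\qquad v(q_0)-v(q_1)\ge At/18>2\eta .
\]
An $\eta$-accurate estimate of $Q^\star$ gives $V^\star(s_0)$ to within $\eta$. It therefore distinguishes $(\theta_1,\theta_2)=(0,0)$ from $(1,0)$. This proves the first claim.

\emph{Policy learning.} Now compare $(1,0)$ with $(0,1)$. The optimal idle actions are $e_1$ and $e_2$, respectively. At an idle state, the wrong action has
\[
Q^\star-V^\star=\gamma(q_0-q_1)\bigl(\gamma A-v(q_1)\bigr)\ge At/(12H).
\]
Let $O=\{(0,\beta j):j\text{ odd},\ |j|\le4M-3\}$. From an idle state, under either action, all points of $O$ are equally likely and their total probability is at least $1/2$. Any policy uses one of the two actions on at least half of $O$. Started at $s_0$, it visits that half at time $l+1$ with probability at least $(1-q_0)^l/4$. In the model where this action is wrong, summing the discounted gaps gives
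\[
V^\pi(s_0)-V^\star(s_0)\ge\frac{At}{48H}\sum_{l\ge0}\gamma^{l+1}(1-q_0)^l\ge\frac{At}{144}>\eta .
\]
So an $\eta$-optimal policy distinguishes the two cases, which proves the second claim.
\end{proof}

Corollary~\ref{cor} and Theorem~\ref{thm:lower} together give \eqref{eq:headline}. They also show that, in this range, not knowing $P_\epsilon$ costs at most logarithmic factors.

\subsection{Comparison with Least Squares}
The last result shows that both the new regression step and the new coverage condition are needed.

\begin{proposition}\label{prop:ls}
Let $\gamma L_f>1$, $\alpha=\log(1/\gamma)/\log L_f\in(0,1)$, and $b_N=\gamma^3HN^{-\alpha/2}/40$.

(i) There is a fixed one-parameter linear model satisfying Assumptions~\ref{ass:lip}--\ref{ass:cover} with $\kappa=24$ in which least squares regression gives $\|\hat Q_N-Q^\star\|_\infty\ge b_N$ with probability at least $1/2$ for all large $N$.

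(ii) For each $N$, there is a one-parameter linear model with $\|\epsilon\|\le1$ that satisfies Assumptions~\ref{ass:lip} and~\ref{ass:class} and \eqref{eq:usual} with $\kappa_0=\sqrt2$, and has the following property. For every estimator $\hat Q$, some $f^\star\in\mathcal F$ gives $\|\hat Q-Q^\star\|_\infty\ge b_N$ with probability at least $1/3$.
\end{proposition}
\begin{proof}
In \eqref{eq:system}, take $\mathcal A=[0,1]$, $I=0$, $g_\theta(a)=\theta a$ with $|\theta|\le1/2$, and $F(w)=\dist(w,\beta\mathbb Z)$. Keeping only the terms of $\omega$ with $L_f^tz\ge1$ gives $\omega(z)\ge\gamma Hz^\alpha$ for $z\in[0,1]$.

For (i), let $\beta=1$ and $\theta=0$. Let the logged actions $a_i$ be uniform, and let the noise be a uniform sign. Proposition~\ref{prop:cover}(ii) gives $\kappa=24$. At $x_0=((0,0),0)$ we have $Q^\star(x_0)=0$. If $\hat\theta$ is the least squares estimate, the $i$-th scenario from $x_0$ has $F(w)=|\hat\theta|a_i$. Hence
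\[
\hat Q_N(x_0)\ge\frac{\gamma^2}N\sum_i\omega(|\hat\theta|a_i)\ge\gamma^3H|\hat\theta|^\alpha\frac1N\sum_ia_i^\alpha .
\]
The last average converges to $1/(1+\alpha)>1/2$. Also, $\sqrt N\hat\theta$ converges in law to a centered Gaussian of variance $3$, whose absolute value exceeds $1$ with probability greater than $1/2$.

For (ii), let the logged actions be uniform on $\{0,1\}$. Each $h$ is affine in $a$, so \eqref{eq:usual} holds with $\kappa_0=\sqrt2$. Let $M=\lceil9\sqrt N\rceil$ and $\beta=1/M$. Let the noise equal $\beta j$ with probability $M^{-1}\cos^2(\pi j/(2M))$ for integers $|j|\le M$. Its squared Hellinger distance from its shift by $\beta$ is at most $\pi^2/(2M^2)$. So the laws of the dataset under $\theta=0$ and $\theta=\beta$ are within $1/3$ in total variation. But $Q^\star((0,0),1/2)$ is $0$ in the first case and at least $\gamma^2\omega(\beta/2)\ge2b_N$ in the second.
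\end{proof}

For example, $\gamma=0.99$ and $L_f=1.1$ give $\alpha/2<0.053$. In the model of part (i), the error with least squares then decays more slowly than $N^{-0.053}$, while Algorithm~\ref{alg} has error $O(N^{-1/2}\log N)$.

\section{CONCLUSIONS}
We showed that the residuals-based Bellman fixed point attains the parametric rate, up to a logarithm, for arbitrarily expansive Lipschitz dynamics and arbitrary unknown noise. This requires Fourier coverage and a suitable regression step. The sample complexity \eqref{eq:headline} is optimal up to logarithmic factors for both value estimation and policy learning. Three limitations remain. Algorithm~\ref{alg} searches over nets of exponential size. The upper bound covers $\eta\le1$ rather than all $\eta\le H$. For nonparametric classes, $\log\mathcal N(r)$ may be too large for Theorem~\ref{thm:upper} to apply, and then only Proposition~\ref{prop:plug} is available.

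\end{document}
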